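# Sequential Detection of a Weak Community While Ignoring False Communities: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A false community is a set of unusually active edges that contains no dense subgraph of the size of a community. We determine how quickly an emerging community can be detected by a procedure that must ignore false ones. The network has $N$ nodes and a fixed edge probability $p_0$, which a community of known size $s$ raises to a known $p_1$. Put $\chi=(p_1-p_0)/\sqrt{p_0(1-p_0)}$. The average run length must be at least $\gamma$ under every sequence of active edge sets, chosen in advance, whose density on any $s$ nodes is at most a fixed $\rho\in(0,1)$. Assume $\log^2N\ll s\ll N$, $\log(N/\chi)\ll\log\gamma\ll s^2$, and a signal weak enough that the delay below diverges. Up to a factor that depends only on $\rho$ and tends to $1$ as $\rho\to0$, the minimax delay is asymptotically
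$$\frac1{\chi^2}\Big(\frac{3N^4\log\gamma}{s^8}\Big)^{1/3}\ \text{ if }\ \log\gamma<\frac{64s^5\log^3(N/s)}{3N^4},\qquad \frac{4(\log\gamma+s\log(N/s))}{s^2\chi^2}\ \text{ otherwise.}$$
Exhaustive search attains the second expression. A new method attains the first, using three-edge trees and $O(N^2)$ operations per observation. Well inside the first regime, it certifies a community before any method can locate a positive fraction of its members.

## I. Introduction

A network monitor that reports a new community asserts both that activity has increased and that the increase is concentrated within one group. Marangoni-Simonsen and Xie [1] showed why the difference matters. They proposed three changepoint procedures for a sequence of Erdős–Rényi graphs: exhaustive search (ES), a mixture method, and a hierarchical mixture method (H-Mix). The mixture method is cheap, but it reacts just as quickly to active edges that form no community. They called such edges a *false community*, and gave simulations on six nodes in which ES and H-Mix resist one. This leaves open how much delay such resistance must cost, and whether it requires a search for the community.

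Work on one-shot detection mostly tests against a homogeneous graph. Arias-Castro and Verzelen [2] showed that scanning is optimal for small communities. Simple counts take over beyond $s\approx N^{2/3}$ when $p_0$ is known, and beyond $s\approx N^{3/4}$ when it is not. Computational lower bounds appear in [3], and the optimality of star counts among constant-degree tests in [4]. Jin et al. [5] showed that a degree-corrected null model can match all expected degrees, which defeats the degree $\chi^2$ test. Low-degree thresholds for testing one planted model against another are studied in [6], [7].

In the sequential setting, the optimal delay for a fixed model is proportional to $\log\gamma$ [8], [9]. Xie and Xie [10] proved that ES attains it in the model of [1] for fixed $N$, and noted that their argument does not cover growing $N$. Procedures that ignore a specified nuisance change are developed in [11], [12]. Here the nuisance ranges over exponentially many graphs and may change at every step.

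In this paper we find the minimax delay for large networks with fixed $p_0$ and a weak signal, when false alarms are controlled under all false communities chosen in advance. We obtain its order for every density bound $\rho\in(0,1)$, and its exact constant as $\rho\to0$. When $\log\gamma=N^{o(1)}$ there is a phase transition at $s\approx N^{4/5}$, which to our knowledge is new. Below it ES is optimal. Above it the delay grows as $(\log\gamma)^{1/3}$ and no search is needed. The exponent arises because a false community can imitate a clique in its numbers of edges and two-edge paths, but not also in its numbers of three-edge trees.

Section II formulates the problem and Section III describes the procedures. Section IV states the theorems, Section V gives examples, and Section VI concludes. The proofs are in the Appendix.

## II. Formulation

We observe adjacency matrices $X_1,X_2,\ldots$ of undirected graphs on $N$ nodes. At time $t$ the *active* edges form an unobserved graph with adjacency matrix $H_t$. Independently over $t$ and $i<j$,
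$$[X_t]_{ij}\sim\mathrm{Bernoulli}\big(p_0+(p_1-p_0)[H_t]_{ij}\big),\qquad p_1>p_0 .$$
The parameters $p_0,p_1,s$ are known. A community emerges at time $\kappa$ if, for all $t>\kappa$, $H_t$ is the clique on an unknown set $\mathcal S$ of $s$ nodes.

A *false community* is a graph with at most $\rho\binom s2$ edges inside every set of $s$ nodes. Its degrees and its total number of edges are otherwise unrestricted. Let $\mathcal H_\rho$ be the class of these graphs; it includes the empty graph.

For a stopping rule $T$, define the average run length and Lorden's expected detection delay [8] by
$$\mathrm{ARL}_\rho(T)=\inf_{H_1,H_2,\ldots\in\mathcal H_\rho}\mathbb E_H[T],\qquad 
\mathrm{EDD}(T)=\sup_{\mathcal S,\kappa,X_1,\ldots,X_\kappa}\mathbb E^\kappa_{\mathcal S}\big[(T-\kappa)_+\mid X_1,\ldots,X_\kappa\big].$$
The infimum is over deterministic sequences. Our goal is to find
$$\mathrm{EDD}^*_\rho(\gamma)=\inf\{\mathrm{EDD}(T):\mathrm{ARL}_\rho(T)\ge\gamma\}.$$

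All limits are as $N\to\infty$ with $p_0\in(0,1)$ fixed, and $a\ll b$ means $a/b\to0$. We write
$$\sigma^2=p_0(1-p_0),\quad \chi=\frac{p_1-p_0}{\sigma},\quad \varepsilon=\frac sN,\quad \Lambda=\log\frac Ns,\quad k_0=\frac{s^2}N,\quad L=\log\gamma .$$
For a window of $n$ observations, put
$$A=n\chi s,\qquad \theta^2=\frac{A^2}{nN}=n\chi^2k_0,\qquad J=\frac{n\chi^2s^2}4,\qquad I=\frac{k_0\theta^6}3 .$$

## III. Sequential Community Detection

Both procedures have a window length $n$ and a tolerance $\eta\in(0,1)$. A new window opens every $\lceil\eta n\rceil$ steps, and the procedure stops at the end of the first window that passes a test.

Within a window, number the observations $1,\ldots,n$. Let $Z_t$ have zero diagonal and off-diagonal entries $([X_t]_{ij}-p_0)/\sigma$, and set
$$Y_t=Z_1+\cdots+Z_t,\qquad D_t=Y_t\mathbf 1,\qquad v_t=t(N-1).$$
Thus $D_t$ is the vector of centered cumulative degrees. For a community member, $D_n(i)$ has mean about $A$.

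### A. Exhaustive Search (ES) method

This is the method of [1] with a single window length. A window passes if
$$\max_{|\mathcal U|=s}\ \sum_{i<j,\ i,j\in\mathcal U}[Y_n]_{ij}\ \ge\ (1-\eta)\,n\chi\binom s2 .$$

### B. Tree method

A graph with degrees $d_i$ is a clique on $s$ nodes, plus isolated nodes, exactly when $\sum d_i=s(s-1)$ and $\sum d_i(d_i-s+1)^2=0$. Hence the numbers of stars with at most three edges can certify a community.

Stars with at most two edges cannot. A graph of $s/4$ hubs, each joined to $2s$ random nodes, has asymptotically as many edges and two-edge paths as the clique. It has twice as many three-edge stars and far fewer three-edge paths. The Tree method measures these two differences.

Fix a weight $b\in\{0,3\}$ and define
$$f_t(i)=16A\,D_t(i)-3\big(D_t(i)^2-v_t\big)+2b\big((Y_tD_t)(i)-v_t\big),$$
$$\lambda_t(i,j)=f_t(i)+f_t(j)+2b\,D_t(i)D_t(j),$$
$$\Phi=\sum_{t=1}^n\sum_{i<j}\lambda_{t-1}(i,j)[Z_t]_{ij},\qquad 
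V=\sum_{t=0}^{n-1}\sum_{i<j}\Big(\lambda_t(i,j)^2+\frac{|\lambda_t(i,j)|^3}{nN^{3/2}}\Big).$$
The statistic $\Phi$ is a centered, sequential version of $8A|D_n|^2-\sum_iD_n(i)^3+bD_n^\top Y_nD_n$. Each observation receives weights computed from earlier ones, as in [13]. A window passes if all four of the following hold:
$$\mathbf 1^\top D_n\le(1+\eta)sA,\qquad |D_n|^2-Nv_n\le(1+\eta)sA^2, \tag{1}$$
$$V\le(1+\eta)(6+2b^2)n^3N^4,\qquad \Phi\ge(7+b-\eta)sA^3. \tag{2}$$

### C. Complexity

ES examines $\binom Ns$ sets per window. The Tree method needs one matrix–vector product and one pass over the node pairs for each open window. It therefore uses $O(N^2/\eta)$ operations per observation.

## IV. Theoretical Analysis

Define
$$n_{\rm ES}=\frac{4(L+s\Lambda)}{s^2\chi^2},\qquad n_{\rm Tree}=\frac1{\chi^2}\Big(\frac{3N^4L}{s^8}\Big)^{1/3},\qquad L_0=\frac{64s^5\Lambda^3}{3N^4}.$$
The first two are the values of $n$ at which $J=L+s\Lambda$ and $I=L$, respectively. Let $n^*=n_{\rm Tree}$ if $L<L_0$, and $n^*=n_{\rm ES}$ otherwise. The identity
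$$I=L_0\,\big(J/(s\Lambda)\big)^3 \tag{3}$$
shows that $n^*\le n_{\rm ES}$. Finally, let
$$C(\rho)=\min\big\{144(1-\rho)^{-2},\ (1-16\rho^{1/5})_+^{-2/3}\big\},$$
which is finite for $\rho<1$ and tends to $1$ as $\rho\to0$.

**Theorem 1.** *Assume that $p_0$ is fixed and*
$$\log^2N\ll s\ll N,\qquad \log(N/\chi)\ll L\ll s^2,\qquad n^*\to\infty. \tag{4}$$

*(a) For every fixed $\rho\in(0,1)$,*
$$(1-o(1))\,n^*\ \le\ \mathrm{EDD}^*_\rho(\gamma)\ \le\ (C(\rho)+o(1))\,n^* .$$

*(b) If $\rho\to0$ with $\rho\gg s/N$ and $\rho s^2\gg L+s\log N$, then $\mathrm{EDD}^*_\rho(\gamma)=(1+o(1))\,n^*$.*

The Tree method also works in a wider range than the one where it is optimal.

**Theorem 2.** *Fix $p_0$, $\rho\in(0,1)$ and $\delta>0$. Assume $s\ll N$, $1\ll L\ll s^2/N$ and $n_{\rm Tree}\to\infty$. There are fixed $b,\eta$ and a window length such that, for large $N$, the Tree method has $\mathrm{ARL}_\rho\ge\gamma$ and $\mathrm{EDD}\le(C(\rho)+\delta)n_{\rm Tree}$.*

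The upper bounds follow from estimates for a single window.

**Lemma 1.** *Fix $\rho\in(0,1)$ and $\delta>0$, and let $\eta>0$ be sufficiently small and fixed. In each case below, a window observed after a community has emerged passes with probability tending to $1$. For large $N$, a window with any $H_1,\ldots,H_n\in\mathcal H_\rho$ passes with probability at most*

*(a) $\exp\{s\Lambda+s-((1-\rho)^2-\delta)J\}$ for ES, if $\chi\to0$ and $s,J\to\infty$;*

*(b) $\exp\{-(C(\rho)^{-3}-\delta)I\}$ for the Tree method with a suitable $b$, if $\varepsilon,\theta\to0$ and $n,I\to\infty$.*

The lower bound uses random hubs. Fix $\beta\in(2,3]$ and let $\pi<1/2$ solve $\beta^2\pi(1-\pi)=\varepsilon(1-\varepsilon)$. Draw $x_1,\ldots,x_N$ independently from $\mathrm{Bernoulli}(\pi)$, conditioned on $\|x\|_1\le s/(2\beta)$, and put
$$W_{ij}=\varepsilon^2+\beta\varepsilon\big(x_i+x_j-2\|x\|_1/N\big)\in[0,7\varepsilon]. \tag{5}$$
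Make each edge active independently with probability $W_{ij}$, and keep this active graph for $n$ observations. Call the resulting law $Q$. Let $P$ be the law of $n$ observations of a community with uniformly random $\mathcal S$.

**Lemma 2.** *Assume $\log^2N\ll s\ll N$ and $n\chi^2\to0$.*

*(a) If $\limsup J/(s\Lambda)<1$, then $\mathrm{KL}(P\|Q)\le\big(\frac{(\beta-1)^2+3}{4}+o(1)\big)I+O(\log N)$.*

*(b) In all cases, $\mathrm{KL}(P\|Q)\le(J-s\Lambda)_++o(J+s\Lambda)$.*

The difficulty in Lemma 2 is that $P$ and $Q$ are both mixtures, and can be much farther from the Erdős–Rényi law than from each other. We first pass to a Gaussian model by a comparison of channels of the kind studied in [14]. That model splits into a degree part and a remainder. The degree part is handled by moment matching, as in [15]. For the remainder we use the I-MMSE identity [16] and a truncated second moment, in the spirit of [2], [17].

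## V. Examples

Take $s=N^a$ and $L=N^{o(1)}$, with $\chi$ small enough that all the delays diverge. Table I lists the exponent of $N$ in $\chi^2\times\text{delay}$, together with two benchmarks. The total edge count needs about $4N^2L/(s^4\chi^2)$ observations, but gives no protection against false communities. Spectral and message-passing methods begin to locate the community at the scale $N/(s^2\chi^2)$; see, e.g., [18].

**Table I.** Delay exponents. The minimax value is in bold.

| $a$ | ES | Tree | Edge count (unprotected) | Spectral scale |
|---|---|---|---|---|
| $\frac12<a<1$ | $-a$ | $(4-8a)/3$ | $2-4a$ | $1-2a$ |
| 0.65 | **−0.65** | −0.40 | −0.60 | −0.30 |
| 0.80 | **−0.80** | **−0.80** | −1.20 | −0.60 |
| 0.95 | −0.95 | **−1.20** | −1.80 | −0.90 |

For $a>2/3$, ignoring false communities necessarily costs a power of $N$. For every $a>1/2$, the Tree method stops well before the spectral scale.

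Next suppose that (4) holds and $L\ll L_0$. By (3), $n=O(n_{\rm Tree})$ observations carry mutual information at most $(1+o(1))J=o(s\Lambda)$ about a uniform $\mathcal S$. A fixed set of $s$ nodes contains at least $\delta s$ members of $\mathcal S$ with probability at most $2^se^{-\delta s\Lambda}$. By Fano's inequality, every estimate of size $s$ therefore contains $o(s)$ members with high probability. So the Tree method certifies a community that cannot yet be located.

## VI. Conclusions and Future Work

Under (4), we have found the order of the minimax delay for detecting a community while ignoring false ones, and its exact constant as $\rho\to0$. In that limit, a family of hubs is a least favorable false community, and the better of ES and the Tree method is first-order optimal.

We have not determined the exact constant for fixed $\rho$. The analysis does not cover sparse networks, unknown $s$ or $p_1$, false communities that react to the observations, or false communities that remain active beside a true one. It is also open whether a polynomial-time procedure can improve on the order of $n_{\rm Tree}$ for $N^{1/2}\ll s\ll N^{4/5}$.

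## Appendix

### A. A deterministic inequality

Let
$$\psi(x)=\int_0^x\Big[\tfrac{64}3-3\big(\tfrac83-u\big)_+^2\Big]du .$$
The integrand is nondecreasing. We have $\psi(x)=8x^2-x^3$ on $[0,8/3]$, and $\psi'=64/3$ beyond. For all $x\ge0$,
$$\psi(x)\le4x^2+4x,\qquad \psi(x)\le6x^2+x. \tag{6}$$
Indeed, on $[0,8/3]$ the gaps are $x(x-2)^2$ and $x(x-1)^2$, and both gaps increase beyond $8/3$.

**Lemma 3.** *Let $W$ be an average of matrices in $\mathcal H_\rho$. Put $r=W\mathbf 1/s$, $m_k=s^{-1}\sum_ir_i^k$ and $m_P=s^{-2}r^\top Wr$. If $m_1,m_2\le1+\zeta$ with $0<\zeta\le(1-\rho)/12$, then*
$$\frac1s\sum_i\psi(r_i)+3m_P\le6+6\zeta+64\rho^{1/5},\qquad 
\frac1s\sum_i\psi(r_i)\le7+7\zeta-2\Big(\frac{1-\rho}{12}\Big)^3 .$$

*Proof.* For a set $B$ of nodes let $w(B)=s^{-2}\sum_{i,j\in B}W_{ij}$. Enlarging $B$ to size $s$, or averaging over its subsets of size $s$, gives $w(B)\le\rho\max(1,|B|/s)^2$.

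For the first inequality, put $a=\rho^{1/5}$ and $B=\{i:r_i\ge a\}$. Then $|B|\le2s/a$, so $w(B)\le4a^3$. Counting endpoints of edges gives $s^{-1}\sum_{i\in B}r_i\le(m_1+w(B))/2$. Use (6) on $B$, and $\psi(r_i)\le4r_i^2+4ar_i$ off $B$. This gives
$$s^{-1}\textstyle\sum_i\psi(r_i)\le4m_2+2m_1+8a^3+4am_1\le6+6\zeta+16a .$$
In $m_P$, pairs with an endpoint outside $B$ contribute at most $2am_2\le4a$. Pairs with an endpoint having $r_i>1/a$ contribute at most $2am_2m_1\le8a$, since $W_{ij}\le1$. The remaining pairs contribute at most $a^{-2}w(B)\le4a$. Thus $m_P\le16a$, and the first inequality follows.

For the second, put $a=(1-\rho)/12$, $B=\{i:r_i\ge1-a\}$ and $\Delta=7+7\zeta-s^{-1}\sum_i\psi(r_i)$. The second gap in (6) gives
$$\Delta\ge(1+\zeta-m_1)+a^2s^{-1}\textstyle\sum_{i\notin B}r_i .$$
Hence $w(B)\ge m_1-2s^{-1}\sum_{i\notin B}r_i\ge1-3\Delta/a^2$. On the other hand,
$$w(B)\le\rho\Big(\frac{1+a}{1-a}\Big)^2\le\rho+6a=1-6a .$$
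So $\Delta\ge2a^3$. ∎

### B. Proof of Lemma 1

For part (a), each sum in the ES statistic has bounded independent terms and variance $(1+O(\chi))n\binom s2$. Under a false sequence its mean is at most $\rho n\chi\binom s2$. By Bernstein's inequality it exceeds the threshold with probability at most $\exp\{-(1-o(1))(1-\eta-\rho)^2J\}$. Now use $\binom Ns\le e^{s\Lambda+s}$. Under a community, apply Chebyshev's inequality to $\mathcal U=\mathcal S$.

We turn to part (b). Its hypotheses imply that $\chi\to0$, that $A^2/n=N\theta^2\to\infty$, and that
$$k_0\theta^2,\ \ k_0\theta^4,\ \ s\theta^2,\ \ s\theta^4\ \gg\ I .$$
Call an event *rare* if its probability is $e^{-\omega(I)}$, uniformly over the active sequences considered. Write $U=o_*(x)$ if $\{|U|>cx\}$ is rare for every fixed $c>0$.

For any active sequence, put
$$\xi_t=Z_t-\chi H_t,\quad \Xi_t=\sum_{u\le t}\xi_u,\quad M_t=\chi\sum_{u\le t}H_u,\quad g_t=\Xi_t\mathbf 1,\quad d_t=M_t\mathbf 1,\quad h_t=d_t-d_{t-1}.$$
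We omit the subscript of $\Xi,M,g,d$ when $t=n$. Define $r,m_1,m_2,m_P$ as in Lemma 3, with $W=M/(n\chi)$. Then
$$d=Ar,\qquad \mathbf 1^\top d=m_1sA,\qquad |d|^2=m_2sA^2,\qquad d^\top Md=m_PsA^3 .$$

The vector $\xi=([\xi_t]_{ij})_{t,\,i<j}$ has independent, centered, bounded coordinates with variances $1+O(\chi[H_t]_{ij})$. In particular $\operatorname{Var}g_t(i)=v_t+O(d_t(i))$. Hoeffding's inequality and the Hanson–Wright inequality [19] give, with $c_0>0$ depending only on $p_0$,
$$\mathbb P(|\langle a,\xi\rangle|>x)\le2e^{-c_0x^2/|a|^2},\qquad 
\mathbb P(|\xi^\top B\xi-\mathbb E\,\xi^\top B\xi|>x)\le2e^{-c_0\min(x^2/\|B\|_F^2,\ x/\|B\|)}. \tag{7}$$
The linear maps $\xi\mapsto g$ and $\xi\mapsto\Xi u$, for a fixed vector $u$, have operator norms at most $\sqrt{2nN}$ and $\sqrt{2n}\,|u|$. Both have rank at most $N$.

*Step 1: the conditions in (1).* By (7), $\mathbf 1^\top g=o_*(sA)$, with exponent of order $k_0\theta^2$. Likewise $\langle d,g\rangle=o_*(\max(|d|^2,sA^2))$, with exponent of order at least $s\theta^2$.

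The form $|g|^2$ has $\|B\|\le2nN$ and $\|B\|_F^2\le4n^2N^3$. So $|g|^2-\mathbb E|g|^2=o_*(sA^2)$, with exponent of order $\min(k_0\theta^4,s\theta^2)$. If $m_1\le2$, then also $\mathbb E|g|^2=Nv_n+O(sA)$.

It follows that passing (1) is rare unless $m_1,m_2\le1+2\eta$. Under a community, $m_1,m_2\to1$ and (1) holds with probability tending to $1$. From now on assume $m_1,m_2\le1+2\eta\le2$.

Split $\Phi=\Phi_0+\Phi_1+b\Phi_2$, where
$$\Phi_0=\sum_t\sum_{i<j}\lambda_{t-1}(i,j)[\xi_t]_{ij},$$
$$\Phi_1=\sum_{t,i}h_t(i)\Big[\tfrac{64}3A^2+3v_{t-1}-3\big(D_{t-1}(i)-\tfrac83A\big)^2\Big],$$
$$\Phi_2=\sum_t\Big[2h_t^\top(Y_{t-1}D_{t-1}-v_{t-1}\mathbf 1)+\chi D_{t-1}^\top H_tD_{t-1}\Big].$$

*Step 2: the star term.* For given $t,i$ let $c=d_t(i)-8A/3$, and define
$$R_t(i)=\begin{cases}(c+g_t(i))^2,& c\le\sqrt{nN},\\ (\sqrt{nN}+g_t(i))_+^2,& c>\sqrt{nN}.\end{cases}$$
Then $0\le R_t(i)\le(D_t(i)-8A/3)^2$. Since $A=o(\sqrt{nN})$, we have $\mathbb ER_t(i)^2=O(n^2N^2)$. Moreover
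$$\mathbb ER_t(i)\ge v_t+(8A/3-d_t(i))_+^2-O(A).$$
In the first case this follows from $\mathbb ER_t(i)=c^2+v_t+O(c+8A/3)$, and in the second from Jensen's inequality.

Put $F_i=\sum_th_t(i)R_{t-1}(i)$. Bounding a lower Riemann sum of $\psi'$ by its integral gives
$$\Phi_1\le A^3\sum_i\psi(r_i)+O(sA^2)+3\sum_i(\mathbb EF_i-F_i). \tag{8}$$

Each coordinate of $\xi$ enters at most two of the nonnegative variables $F_i$. Finner's generalized Hölder inequality [20], followed by $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives for $u>0$
$$\mathbb Ee^{-u\sum F_i}\le\prod_i\big(\mathbb Ee^{-2uF_i}\big)^{1/2}\le\exp\Big(-u\sum_i\mathbb EF_i+u^2\sum_i\mathbb EF_i^2\Big).$$
Here $\sum_i\mathbb EF_i^2=O(|d|^2n^2N^2)=O(sA^2n^2N^2)$. By Chernoff's bound, the last sum in (8) exceeds any fixed positive multiple of $sA^3$ with probability $e^{-\Omega(s\theta^4)}$, which is rare.

Under a community, $R_t(i)=(D_t(i)-8A/3)^2$ and the Riemann sums converge. So $\mathbb E\Phi_1\sim\psi(1)sA^3=7sA^3$. Also $\operatorname{Var}\sum_iF_i\le2\sum_i\operatorname{Var}F_i$, because each nonempty index set of the Hoeffding decomposition occurs in at most two of the $F_i$. Hence $\Phi_1/(sA^3)\to7$ in probability.

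*Step 3: the path term.* As a polynomial in $\xi$, $\Phi_2$ has nonnegative linear and quadratic coefficients. They are bounded termwise by those of
$$2d^\top\Xi d+4d^\top Mg+2\langle\Xi d,g\rangle+g^\top Mg .$$
All the norms in (7) are monotone under such bounds.

We have $\|M\|_F^2\le n\chi\,\mathbf 1^\top d\le2A^2$. Thus the linear part has $|a|^2=O(nNsA^4)$. The quadratic part has $\|B\|=O(nNA)$ and $\|B\|_F^2=O(sn^2N^2A^2)$. By (7), $\Phi_2-\mathbb E\Phi_2=o_*(sA^3)$, with exponent of order at least $s\theta^4$.

Next, $\mathbb E(\Xi_tg_t)(i)=v_t+O(d_t(i))$, and $\mathbb E\,g_t(i)g_t(j)=O(n)$ for $i\ne j$. Therefore
$$\mathbb E\Phi_2=\sum_t\big[2h_t^\top M_{t-1}d_{t-1}+\chi d_{t-1}^\top H_td_{t-1}\big]+O(sA^2+nsA).$$
The error is $o(sA^3)$. The $t$-th summand is the part of $\mathbf 1^\top(M_t^3-M_{t-1}^3)\mathbf 1$ that is linear in $H_t$, and the other parts are nonnegative. So the sum is at most $d^\top Md=m_PsA^3$. Under a community it equals $(1+o(1))sA^3$.

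*Step 4: false communities.* Let $V_0=(1+\eta)(6+2b^2)n^3N^4$. Apply Steps 2 and 3, and Lemma 3 with $\zeta=2\eta$. Outside a rare event, passing requires $V\le V_0$ and $\Phi_0\ge\mu_bsA^3$, where
$$\mu_3=4-64\rho^{1/5}-16\eta,\qquad \mu_0=2\big((1-\rho)/12\big)^3-16\eta .$$

Suppose $\mu_b>0$ and take $u=\mu_bsA^3/V_0$. A bounded centered variable $\xi'$ satisfies $\log\mathbb Ee^{z\xi'}\le z^2\operatorname{Var}(\xi')/2+O(|z|^3)$ for all real $z$. Also $unN^{3/2}=O(\varepsilon\theta^3/\sqrt n)\to0$. The weights $\lambda_{t-1}$ depend only on the past, so
$$\mathbb E\exp\{u\Phi_0-(1+o(1))u^2V/2\}\le1 .$$
Since $(sA^3)^2=3In^3N^4$, Markov's inequality gives
$$\mathbb P(\Phi_0\ge\mu_bsA^3,\ V\le V_0)\le\exp\Big\{-(1-o(1))\frac{3\mu_b^2\,I}{(1+\eta)(12+4b^2)}\Big\}.$$
As $\eta\to0$, the coefficient of $I$ tends to $(1-16\rho^{1/5})^2$ for $b=3$, and to $((1-\rho)/12)^6$ for $b=0$. The better admissible choice gives $C(\rho)^{-3}$.

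*Step 5: a true community.* It remains to show that
$$V/(n^3N^4)\to6+2b^2\quad\text{in }L^1. \tag{9}$$
Given (9), $\mathbb E\Phi_0^2=O(n^3N^4)=o(s^2A^6)$. Steps 2 and 3 then give $\Phi/(sA^3)\to7+b$ in probability, so (2) holds with probability tending to $1$.

For $1\le t\le n$, put $\alpha_i=g_t(i)/\sqrt{tN}$ and $\alpha_i'=((\Xi_tg_t)(i)-v_t)/(tN)$. By (7), applied to the first $t$ observations, their moments of each order are uniformly bounded. Since $d_t(i)\le A$,
$$\lambda_t(i,j)=tN\big[-3(\alpha_i^2-1)-3(\alpha_j^2-1)+2b(\alpha_i'+\alpha_j'+\alpha_i\alpha_j)\big]+O_{L^4}(\theta nN). \tag{10}$$

We claim that, for any sequence of times $t$ and of sets $\mathcal I$ of four nodes, the variables $(\alpha_i,\alpha_i')_{i\in\mathcal I}$ converge to independent standard normals. Let $g'(k)=\sum_{l\notin\mathcal I}[\Xi_t]_{kl}$ for $k\notin\mathcal I$. Up to errors that vanish in $L^2$,
$$\alpha_i=\frac1{\sqrt{tN}}\sum_{k\notin\mathcal I}[\Xi_t]_{ik},\qquad \alpha_i'=\frac1{tN}\sum_{k\notin\mathcal I}[\Xi_t]_{ik}\,g'(k).$$
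For $\alpha_i'$, the omitted products have total mean $v_t+o(tN)$ and variance $O(t^2N)$. Given $g'$, the summands are independent over $(i,k)$. In probability,
$$|g'|^2\sim tN^2,\qquad \textstyle\sum_kg'(k)=O(\sqrt t\,N),\qquad \max_k|g'(k)|=O(\sqrt{tN\log N}).$$
The claim now follows from Lindeberg's theorem.

Consequently the bracket in (10) has second moment tending to $36+12b^2$, and its squares for disjoint pairs are asymptotically uncorrelated. Thus
$$\sum_{i<j}\lambda_t(i,j)^2=(18+6b^2)t^2N^4+o(n^2N^4)$$
in $L^1$, uniformly in $t$. The cubic terms of $V$ have total mean $O(n^3N^{7/2})$. Summing over $t$ proves (9). ∎

### C. Proof of Lemma 2

Under $P$ set $W=yy^\top$, where $y$ is the indicator vector of $\mathcal S$. Under $Q$ let $W$ be given by (5), diagonal included. In both cases the entries of $W$ sum to $s^2$.

Given $W$, the records of different edges are independent. The record of edge $(i,j)$ has law $\mathsf K_{W_{ij}}$, where $\mathsf K_w=(1-w)\mathsf K_0+w\mathsf K_1$, $\mathsf K_0=\mathrm{Bernoulli}(p_0)^{\otimes n}$ and $\mathsf K_1=\mathrm{Bernoulli}(p_1)^{\otimes n}$.

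*Step 1: a Gaussian model.* The second derivative in $w$ of $\mathrm{KL}(\mathsf K_w\|\mathsf K_{w'})$ is $\sum(\mathsf K_1-\mathsf K_0)^2/\mathsf K_w$. This is convex in $w$. So it is at most the larger of its values at $0$ and $1$, which is some $\nu=(1+o(1))n\chi^2$. Hence two input laws on $[0,1]$ with means $w,w'$ give output laws with divergence at most $\nu(w-w')^2/2$.

Suppose instead that the output is $\sqrt\tau$ times the input plus standard normal noise. This output is sub-Gaussian with variance proxy $1+\tau/4$. Apply the variational inequality
$$\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f, \tag{11}$$
valid for any two laws, to linear functions $f$. It shows that the divergence is at least $\tau(w-w')^2/(2+\tau/2)$. The two bounds coincide for $\tau=\nu/(1-\nu/4)\sim n\chi^2$.

Replace the edge records by Gaussian outputs one at a time. At each replacement, use the chain rule with that edge last. Its input laws are then the two posteriors of $W_{ij}$ given all other outputs, so the divergence does not decrease. It follows that $\mathrm{KL}(P\|Q)\le\mathcal D(\tau)$, where $\mathcal D(\tau)$ is the divergence between the two laws of
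$$\sqrt{\tau/2}\;W+G$$
and $G$ has $N^2$ independent standard normal entries.

From now on define $\theta,J,I$ with $\tau$ in place of $n\chi^2$. This changes them by factors $1+o(1)$. In Steps 2–4 assume $\limsup J/(s\Lambda)<1$. Then $\tau\le4\Lambda/s$ and $\theta^2\le4\varepsilon\Lambda\to0$.

*Step 2: splitting off the degrees.* Let $\bar y=y-\varepsilon\mathbf 1$. There is an orthogonal decomposition
$$W=\varepsilon^2\mathbf 1\mathbf 1^\top+(a\mathbf 1^\top+\mathbf 1a^\top)+W^\circ,\qquad a\perp\mathbf 1,\quad W^\circ\mathbf 1=0 .$$
Under $P$, $a=\varepsilon\bar y$ and $W^\circ=\bar y\bar y^\top$. Under $Q$, $a$ is the projection of $\beta\varepsilon x$ on $\mathbf 1^\perp$ and $W^\circ=0$.

The middle component has Frobenius norm $\sqrt{2N}|a|$. So $\mathcal D(\tau)$ is at most the divergence between the following two laws of a pair $(z,Y^\circ)$, where $z_0$ is an independent standard normal vector:
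$$P:\quad z=\theta\bar y+z_0,\quad Y^\circ=\sqrt{\tau/2}\,\bar y\bar y^\top+G;\qquad\quad Q:\quad z=\beta\theta(x-\pi\mathbf 1)+z_0,\quad Y^\circ=G .$$
By the chain rule this divergence is $\mathcal D_1+\mathcal D_2$, where $\mathcal D_1$ comes from $z$ and $\mathcal D_2$ from $Y^\circ$ given $z$.

*Step 3: the degree part.* Let $p$ be the density of $z_i$ under $P$. Let $q$ be its density under $Q$ when $x$ is not conditioned.

Since $s$ is the mode of $\mathrm{Bin}(N,\varepsilon)$, the law of $y$ is at most $N+1$ times $\mathrm{Bernoulli}(\varepsilon)^{\otimes N}$. So the $P$-density of $z$ is at most $(N+1)p^{\otimes N}$. The $Q$-density is at least $\varpi(z)q^{\otimes N}(z)$, where $\varpi(z)$ is the posterior probability of $\|x\|_1\le s/(2\beta)$ in the unconditioned model. Hence
$$\mathcal D_1\le\log(N+1)+N\,\mathrm{KL}(p\|q)-\mathbb E_P\log\varpi(z).$$

To bound the last term, let $U$ be the sum over $i$ of the posterior odds of $x_i=1$. These odds are $\frac\pi{1-\pi}e^{\beta\theta z_i+O(\theta^2)}$. Given $y$, the variable $U$ therefore has mean $(1+o(1))s/\beta^2$ and variance $O(\varepsilon s)$.

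Fix $c$ with $\beta^{-2}<c<(2\beta)^{-1}$. If $U\le cs$, Markov's inequality gives $\varpi\ge1-2\beta c$. In every case $\varpi\ge e^{-U}$, by considering $x=0$. The variance bound gives $\mathbb E[U;U>cs]=O(\varepsilon)$. So $-\mathbb E_P\log\varpi=O(1)$.

Both $p$ and $q$ are normal location mixtures. Their mixing laws have mean zero and, by the choice of $\pi$, equal variances. Their third moments differ by $(\beta-1+o(1))\varepsilon\theta^3$, and their $k$-th moments are $O(\varepsilon(3\theta)^k)$.

Let $\phi$ be the standard normal density. Expand in Hermite polynomials and use $\|\mathrm{He}_k\|_{L^4(\phi)}\le3^{k/2}\sqrt{k!}$ to get
$$(q-p)/\phi=(\beta-1+o(1))\,\varepsilon\theta^3\,\mathrm{He}_3/6+O_{L^4(\phi)}(\varepsilon\theta^4).$$
Also $\min(p,q)\ge(1-o(1))\phi(z)e^{-\varepsilon\theta|z|}$. Therefore
$$\mathrm{KL}(p\|q)\le\int\frac{(p-q)^2}{2\min(p,q)}\le(1+o(1))\frac{(\beta-1)^2\varepsilon^2\theta^6}{12},$$
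and so
$$\mathcal D_1\le\big((\beta-1)^2/4+o(1)\big)I+O(\log N). \tag{12}$$

*Step 4: the remainder.* For $u\in[0,\tau]$ let $Y_u^\circ=\sqrt{u/2}\,\bar y\bar y^\top+G$. Draw $y'$ from the posterior of $y$ given $(z,Y_u^\circ)$, and let $K=\langle y,y'\rangle$.

The I-MMSE identity [16] says that the derivative of mutual information in the signal-to-noise ratio is half the minimum mean square error. Applied conditionally on $z$, it gives
$$\mathcal D_2=\frac14\int_0^\tau\mathbb E\big\|\mathbb E[\bar y\bar y^\top\mid z,Y^\circ_u]\big\|_F^2\,du=\frac14\int_0^\tau\mathbb E(K-k_0)^2\,du. \tag{13}$$

We compare $K$ with its analogue when $y$ has independent $\mathrm{Bernoulli}(\varepsilon)$ coordinates and only $z$ is observed. That overlap has law $\mathrm{Bin}(N,k_1/N)$, where $k_1=N\,\mathbb E[\mathbb E(y_i\mid z_i)^2]$. Write $p=(1-\varepsilon)\phi_0+\varepsilon\phi_1$ for the two normal components. Then
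$$0\le k_1-k_0=k_0(1-\varepsilon)^2\int\frac{(\phi_1-\phi_0)^2}{p}\le k_0(e^{\theta^2}-1). \tag{14}$$

Let $\ell(y')$ be the likelihood of $Y_u^\circ$ given $y'$, relative to pure noise. If $\langle y,y'\rangle=k$, then
$$\ell(y')=\exp\Big\{\frac u2(k-k_0)^2+\sqrt{\frac u2}\,\bar y'^\top G\bar y'-\frac u4|\bar y'|^4\Big\}.$$
Let $\mathcal G$ be the event that the $\mathcal S\times\mathcal S$ block of $G$ has operator norm at most $3\sqrt s$. It fails with probability at most $e^{-s/2}$. Put $\Gamma(k)=\mathbb E_G[\ell(y');\mathcal G]$. Then
$$\log\Gamma(k)\le\tau(k-k_0)^2/2,\qquad \log\Gamma(k)\le\tau k^2/4+o(s\Lambda). \tag{15}$$
The first bound ignores $\mathcal G$. For the second, integrate over the entries outside the block. Then use $|\bar y'_{\mathcal S}|^2=k+O(\varepsilon s)$ and $\sqrt\tau\,s^{3/2}=o(s\Lambda)$.

Write Bayes' formula for $y'$ relative to the reference law in which $z\sim p^{\otimes N}$ and $Y^\circ_u$ is pure noise. Its denominator is the likelihood ratio of $P$ to that law. So the denominator is below $N^{-5}$ with $P$-probability at most $N^{-5}$. In the numerator, replace the laws of $y$ and $y'$ by product laws, at a cost of $N+1$ each. For any $\mathcal K\subseteq\{0,\ldots,s\}$ this gives
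$$\mathbb P(K\in\mathcal K)\le N^{-5}+e^{-s/2}+N^5(N+1)^2\sum_{k\in\mathcal K}\mathbb P\big(\mathrm{Bin}(N,k_1/N)=k\big)\,\Gamma(k). \tag{16}$$

If $k\ge s/16$, the binomial probability is at most $(ek_1/k)^k=e^{-k\Lambda+O(s)}$. Also $\tau k^2/4\le(J/s)k$ and $\limsup J/(s\Lambda)<1$. By the second bound in (15), each such term of the sum is $e^{-\Omega(s\Lambda)}$.

If $k<s/16$, put $w=|k-k_1|\le s/16$. By Bennett's inequality the binomial probability is at most $e^{-\mathsf B(w)}$, where
$$\mathsf B(w)=(k_1+w)\log(1+w/k_1)-w .$$
The ratio $\mathsf B(w)/w^2$ decreases in $w$, so $\mathsf B(w)\ge(16-o(1))\Lambda w^2/s\ge2\tau w^2$. By (14) and the first bound in (15),
$$\log\Gamma(k)\le\tau w^2+\tau(k_1-k_0)^2\le\mathsf B(w)/2+O(I).$$

Let $I'=I+\log N$ and $w_0=C_0(\sqrt{k_0I'}+I')$, with $C_0$ a large constant. Since $\mathsf B(w)\ge w^2/(2k_1+w)$, (16) yields $\mathbb P(|K-k_1|>w_0)=O(N^{-5})$, uniformly in $u$.

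We have $\tau k_0=\theta^2\to0$ and $\tau I'=\theta^8/3+O(\Lambda\log N/s)\to0$. Hence $\tau w_0^2=o(I')$. By (13) and (14),
$$\mathcal D_2\le\frac\tau4(k_1-k_0+w_0)^2+o(1)\le\frac34I+o(I').$$
Together with (12), this proves (a).

*Step 5: part (b).* Fix $c\in(0,1)$ and let $\tau_0=\min\{\tau,4(1-c)\Lambda/s\}$. By Steps 2–4 and (3), $\mathcal D(\tau_0)=O(L_0+\log N)=o(s\Lambda)$.

An observation at level $\tau$ is a function of two independent observations at levels $\tau_0$ and $\tau-\tau_0$. The matrix $W$ has Frobenius norm $s$ under $P$, and at most $s\sqrt{7\varepsilon}$ under $Q$. The chain rule and convexity of divergence give
$$\mathcal D(\tau)\le\mathcal D(\tau_0)+\tfrac14(\tau-\tau_0)s^2(1+\sqrt{7\varepsilon})^2 .$$
Letting $c\to0$ proves (b). ∎

### D. Proofs of the theorems

*Upper bounds.* Suppose that a window passes with probability at most $\alpha$ under every false sequence. Then $\mathbb P_H(T\le m)\le m\alpha$ for all $m$, so $\mathrm{ARL}_\rho\ge1/(2\alpha)$.

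After a change, consider disjoint windows, the first opening within $\lceil\eta n\rceil$ steps and the others at most $n+\lceil\eta n\rceil$ apart. They are independent of each other and of the past. If each passes with probability $1-o(1)$, then $\mathrm{EDD}\le(1+\eta+o(1))n$.

With $n=\lceil(C(\rho)+\delta/2)n_{\rm Tree}\rceil$ and small $\eta$, Lemma 1(b) now proves Theorem 2. The lemma applies because $I\asymp L\to\infty$ and $\theta^6\asymp L/k_0\to0$.

Since $L_0/k_0=\frac{64}3(\varepsilon\Lambda)^3\to0$, Theorem 2 gives the upper bound in Theorem 1(a) when $L<L_0$. When $L\ge L_0$, use Lemma 1(a) with $n=\lceil((1-\rho)^{-2}+\delta)n_{\rm ES}\rceil$, and note that $(1-\rho)^{-2}\le C(\rho)$. The upper bound in (b) follows because $\mathcal H_\rho$ increases with $\rho$.

*Lower bounds.* Fix $\eta\in(0,1)$ and let $n=\lfloor(1-\eta)n^*\rfloor$. By (4), $n\to\infty$ and $n\chi^2\to0$. For fixed $\rho$, and also for $\rho$ as in (b), the active graph $H$ drawn under $Q$ satisfies
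$$Q(H\notin\mathcal H_\rho)\le N^s(7e\varepsilon/\rho)^{\rho\binom s2}=e^{-\omega(L)}. \tag{17}$$

Passing to a subsequence, we may assume that one of two cases holds.

- If $L=o(s\Lambda)$, then $\limsup J/(s\Lambda)\le1-\eta$, and we put $I^*=I$.
- If $L\ge cs\Lambda$ for some fixed $c>0$, we put $I^*=(J-s\Lambda)_+$.

In both cases $I^*\le(1-\eta)L$ for large $N$; in the first case this uses (3). Let $\delta=\eta^2/5$. By Lemma 2, with $\beta$ close enough to $2$,
$$\mathrm{KL}(P\|Q)\le I^*+\delta L. \tag{18}$$

There is also an event $\mathcal A$ with $P(\mathcal A)\to1$ and $Q(\mathcal A)\le e^{-(I^*-\delta L)_+}$. If $I^*\le\delta L$, take the whole sample space. Otherwise, let $\mathcal A$ be the event that the window passes the Tree test in the first case, or the ES test in the second. The bounds then follow from Lemma 1 and (17), both applied with a sufficiently small fixed density in place of $\rho$.

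Put $L'=(1-\eta/2)L$. We claim that, for large $N$, every event $\mathcal E$ with $P(\mathcal E)\ge\eta$ has $Q(\mathcal E)>2e^{-L'}$. If not, let
$$f=\max\{L'\mathbb 1_{\mathcal E},\ (I^*-\delta L)_+\mathbb 1_{\mathcal A}\}.$$
Then $\mathbb E_Qe^f\le4$, while
$$\mathbb E_Pf\ge(I^*-\delta L)_+P(\mathcal A)+\big(L'-(I^*-\delta L)_+\big)P(\mathcal E)\ge I^*-\delta L+\eta^2L/2-o(L).$$
By (11) and (18), $\eta^2L/2\le2\delta L+o(L)$. This contradicts the choice of $\delta$ and proves the claim.

Now suppose that $\mathrm{EDD}(T)\le(1-\eta)n$, and fix any history on which $T$ has not stopped. By Markov's inequality, the continuations that make $T$ stop within $n$ further steps have $P$-probability at least $\eta$. By the claim and (17), they have probability at least $e^{-L'}$ under $Q$ conditioned on $H\in\mathcal H_\rho$.

Draw an independent active graph from this conditioned law for each block of $n$ steps. Then
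$$\mathbb ET\le ne^{L'}<\gamma,$$
because $\log n\le2\log(1/\chi)=o(L)$. So some deterministic sequence in $\mathcal H_\rho$ has $\mathbb E_HT<\gamma$, and $T$ violates the run length constraint. Hence $\mathrm{EDD}^*_\rho(\gamma)\ge(1-\eta)n$ for large $N$. Letting $\eta\to0$ completes the proof. ∎
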